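# Certifying μ-calculus model checking in space O(|S| √|φ| log(|S||φ|))

Claude

*Autonomous unpublished manuscript*

**Abstract.** Winning strategies in parity games serve as certificates for μ-calculus model checking. For a finite system with state set $S$ and a formula $\phi$, Hofmann and Rueß compute them in space $O(|S|^2|\phi|^2)$, and later algorithms need space quasi-linear in $|S||\phi|$. We show that $O(|S|\sqrt{|\phi|}\log(|S||\phi|))$ bits suffice, for both players and any alternation depth. Here $|\phi|$ is the size of the syntax tree, the input is read-only, and the strategies go to a write-only output. The running time is polynomial in $|S|$ for each fixed formula, but exponential in general. We also show that a polynomial improvement of the space bound, at any fixed polynomial ratio between $|S|$ and $|\phi|$, would simulate random access machines with polynomial running time $t$ in space $t^{1-\varepsilon}$.

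## 1 Introduction

We study how much memory a μ-calculus model checker needs in order to justify its answer. The justification is a positional winning strategy in the model checking game, which has $|S||\phi|$ positions. A small trusted program can verify such a strategy, so the model checker itself need not be trusted.

Our main result, Theorem 4, is a deterministic algorithm that prints the winning sets and positional winning strategies of both players using

$$O\big(|S|\,\sqrt{|\phi|}\,\log(|S||\phi|)\big)$$

bits of work space. The formula is given as a tree, and neither the read-only input nor the write-only output is counted. For $|\phi|=\omega(\log^2|S|)$ this is asymptotically less than one bit per position. The running time is polynomial in $|S|$ for each fixed $\phi$. When the formula grows with the system, however, the saving is paid for with exponential time.

Hofmann and Rueß [10] obtain winning strategies from fixpoint iteration in space $O(|S|^2|\phi|^2)$, also in time polynomial in $|S|$ for fixed $\phi$. Bruse, Falk and Lange [2] study the same iteration on parity games. Van Dijk and Rubbens [6] reduce its space to $O(|S||\phi|\log(|S||\phi|))$. After the quasi-polynomial algorithm of Calude et al. [3], quasi-polynomial time was combined with quasi-linear space [8, 12], and with storing only logarithmically many sets of positions [13]. Recent preprints report polynomial time for parity games; see Comin [4] for explicit bounds and attributions. We do not use these results.

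All these algorithms keep information about every position. We know of no earlier space bound in which $|\phi|$ has an exponent below one, even for deciding the formula without a certificate. Our exponent $1/2$ comes from the tree evaluation method of Cook and Mertz [5], which Williams [19] used to simulate multitape Turing machines in square-root space and Shalunov [17] applied directly to circuits. That method needs an acyclic computation, whereas fixpoints make the game cyclic. We cut the game at $O(|S|\sqrt{|\phi|})$ positions and show that a compressed ranking of these positions determines a whole winning strategy by an acyclic computation. The rankings are the signatures, or progress measures, of [18, 7, 11]. Summarising part of a play by its exit and its largest priority is familiar from games of bounded tree-width [15].

Theorem 5 gives evidence that $|S|\sqrt{|\phi|}$ is the right quantity. A polynomially smaller bound, even for deciding formulas without greatest fixpoints, would simulate polynomial time $t$ on random access machines in space $t^{1-\varepsilon}$. Williams [19] asks for such a simulation, and to our knowledge none is known.

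Sections 2 and 3 fix notation and introduce the labels by which we rank positions. Section 4 gives the algorithm, and Section 5 the reduction from random access machines.

## 2 Syntax and Semantics

Formulas are built from variables $X$, propositions $P$ and actions $a$:

$$\phi ::= X \mid P \mid \neg P \mid \langle a\rangle\phi \mid [a]\phi \mid \phi\wedge\phi \mid \phi\vee\phi \mid \mu X.\phi \mid \nu X.\phi .$$

A *subformula* is a node of the syntax tree, and $|\phi|$ is the number of nodes.

A transition system $T$ has a finite set $S$ of states, a relation $\xrightarrow{a}$ for each action, and a set of states for each proposition. The set $[\![\phi]\!]\subseteq S$ is defined as usual. The modalities $\langle a\rangle$ and $[a]$ quantify existentially and universally over $a$-successors, and $\mu$ and $\nu$ denote least and greatest fixpoints. We take $\phi$ to be closed, since free variables with given values can be treated as propositions.

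Throughout, $n=|S|$, $f=|\phi|\ge2$ and $N=nf$. We assume that $T$ lists only the propositions and actions of $\phi$, so that the input has length $N^{O(1)}$. *Space* means bits on the work tapes of a deterministic Turing machine with read-only input and write-only output.

## 3 Parity Games

A parity game has a finite set of positions $V=V_0\uplus V_1$, a move relation in which every position has a successor, and priorities $\Omega:V\to\{1,\dots,d\}$. Player $i$ moves from the positions in $V_i$. Player 0 wins a play if the largest priority seen infinitely often is even, and Player 1 wins otherwise. Let $W_i$ be the set of positions from which Player $i$ can force a win.

**Theorem 1** ([7, 20]). *The sets $W_0$ and $W_1$ partition $V$. Player $i$ has a single positional strategy that wins from all of $W_i$.*

Exchanging the owners and adding one to all priorities exchanges the players. It therefore suffices to compute strategies for Player 0.

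### 3.1 Certification of winning strategies

Let $\sigma$ be a positional strategy of Player 0. A *$\sigma$-move* is a move $v\to w$ with $v\in V_1$ or $w=\sigma(v)$. Paths and cycles may repeat positions. A cycle is *odd* if its largest priority is odd.

If a set $U$ is closed under $\sigma$-moves and contains no odd $\sigma$-cycle, then $\sigma$ wins from all of $U$. The strategy of Theorem 1 has these properties for $U=W_0$. This is the criterion by which certificates are checked in [10], and our output can be checked in the same way.

We exclude odd cycles by labelling positions. A *label* is a word of at most $d$ natural numbers followed by a sign, $-$ or $+$. Labels are ordered lexicographically, with

$$-\;<\;0\;<\;1\;<\;2\;<\;\cdots\;<\;+ .$$

The least and greatest labels are the one-letter words $\bot=(-)$ and $\top=(+)$. A label is *full* if it consists of $d$ numbers and the sign $-$.

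For a priority $p$, let $u|_p$ be the first $d-p+1$ numbers of $u$, provided $u$ has that many. Put

$$\mathrm{trim}_p(u)=\begin{cases}u&\text{if $u|_p$ is undefined,}\\ (u|_p,-)&\text{if $u|_p$ is defined and $p$ is even,}\\ (u|_p,+)&\text{if $u|_p$ is defined and $p$ is odd.}\end{cases}$$

*Example.* For $d=3$ and $u=(4,0,7,-)$, trimming with $p=1,2,3$ gives $(4,0,7,+)$, $(4,0,-)$ and $(4,+)$. Unlike the usual lifting of progress measures, trimming never creates a new number. This will allow us to store labels in $O(\log N)$ bits.

**Lemma 1.**

1. *$\mathrm{trim}_p$ is monotone and fixes $\bot$ and $\top$.*
2. *$\mathrm{trim}_p\circ\mathrm{trim}_q=\mathrm{trim}_{\max(p,q)}$.*
3. *For odd $p$ we have $\mathrm{trim}_p(u)\ge u$, strictly if $u$ is full.*
4. *For full $u,u'$, the inequality $u\ge\mathrm{trim}_p(u')$ is equivalent to $u|_p\ge u'|_p$ if $p$ is even, and to $u|_p>u'|_p$ if $p$ is odd.*

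*Proof.* The map $\mathrm{trim}_p$ does not alter the first $d-p+1$ letters. Two labels that differ among these letters keep their order, and two that do not have the same image. This gives 1.

For 2, if $p<q$ then $\mathrm{trim}_q(u)$ is too short to be changed by $\mathrm{trim}_p$. If $p\ge q$, then $\mathrm{trim}_q$ alters only letters that $\mathrm{trim}_p$ discards. Items 3 and 4 follow from the order of the letters. ∎

A move $v\to w$ *respects* a labelling $r$ if $r(v)\ge\mathrm{trim}_{\Omega(v)}(r(w))$. If all moves of a path $v_0,\dots,v_l$ with $l\ge1$ respect $r$, then items 1 and 2 give

$$r(v_0)\ge\mathrm{trim}_p(r(v_l)),\qquad p=\max_{i<l}\Omega(v_i).\tag{1}$$

The next lemma is the classical existence of signatures, in our notation.

**Lemma 2.** *Let $\sigma^*$ be the strategy of Theorem 1 for Player 0. There is a labelling $\mathrm{sig}$ of $W_0$ by full labels that all $\sigma^*$-moves in $W_0$ respect.*

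*Proof.* For even $p$ put $c_p(v)=0$. For odd $p$, consider the $\sigma^*$-paths from $v$ with no priority above $p$. Let $c_p(v)$ be the largest number of occurrences of $p$ on such a path, or $0$ if there is no such path. It is finite because there is no odd $\sigma^*$-cycle in $W_0$.

For a $\sigma^*$-move $v\to w$ and $p\ge\Omega(v)$ we have $c_p(v)\ge c_p(w)$, strictly if $p=\Omega(v)$ is odd. By Lemma 1(4), $\mathrm{sig}(v)=(c_d(v),\dots,c_1(v),-)$ is as required. ∎

### 3.2 Game-theoretic characterization

The game $G(T,\phi)$ has the $N$ positions $(s,\psi)$, where $s\in S$ and $\psi$ is a subformula. Player 1 owns conjunctions and boxes, and Player 0 owns the rest. The moves are as follows.

- From a conjunction, disjunction or fixpoint formula, play moves to a child of $\psi$, in the same state.
- From $\langle a\rangle\psi'$ or $[a]\psi'$, it moves to some $(s',\psi')$ with $s\xrightarrow{a}s'$.
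- From a variable, it moves to the fixpoint formula that binds it, in the same state.
- A literal, or a modality with no transition available, has only a self-loop.

A $\nu$-formula $\psi$ has priority $2|\psi|$, and a $\mu$-formula has priority $2|\psi|+1$. True literals and boxes with no transition available have priority 2. All other positions have priority 1. Thus we can take $d=2f+1$.

**Theorem 2** ([7]; see also [1]). *We have $s\in[\![\phi]\!]$ if and only if Player 0 wins $G(T,\phi)$ from $(s,\phi)$.*

## 4 Computing winning strategies in small space

### 4.1 Cutting the game

**Definition.** A *layout* of a game is a partition of $V$ into a *cut* $C$ and nonempty *blocks* $B_1,\dots,B_K$, such that every move from $B_i$ ends in $C\cup B_1\cup\dots\cup B_i$. Let $I_i$ be the set of successors of $B_i$ outside $B_i$. The *width* is the maximum of $|C|$, $K$ and all $|B_i|$ and $|I_i|$.

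A cycle that avoids the cut lies within one block, since block indices cannot increase along it.

**Lemma 3.** *$G(T,\phi)$ has a layout of width at most $4n\lceil\sqrt f\rceil$. Membership in its parts can be decided in space $O(\sqrt f\log N)$.*

*Proof.* Put $b=\lceil\sqrt f\rceil$ and visit the syntax tree in postorder. Mark a node if its subtree has at least $b$ nodes outside the subtrees of the nodes already marked. Finally mark the root.

Assign every node to its nearest marked ancestor, which may be the node itself. This divides the tree into pieces. An unmarked child contributes at most $b-1$ nodes to the piece of its parent, so every piece has fewer than $2b$ nodes. Every piece except the root's has at least $b$ nodes, so there are at most $b+1$ pieces. Number them in the preorder of their marked nodes.

Let $C$ consist of the positions whose subformula is marked. Let $B_i$ consist of those whose subformula is an unmarked node of piece $i$, and omit empty blocks. A move from $B_i$ that is not a self-loop goes to a child or to an ancestor in the syntax tree. A child is marked or lies in piece $i$. An ancestor lies in a piece with number at most $i$. So this is a layout.

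Each subformula leads to at most two subformulas, so $|I_i|\le4bn$, and the bound on the width follows. The list of marked nodes takes $O(\sqrt f\log f)$ bits. All the rest is counting and navigation in the input, which takes logarithmic space. ∎

Until Theorem 3, fix any game with $N\ge2$ positions and $d=O(N)$, together with a layout of width $m$. We assume that moves, owners, priorities and membership in the parts can be determined in space $O(m\log N)$.

### 4.2 Sketches and local solutions

**Sketches.** We cannot afford $d$ numbers for each position of the cut, so we record only how their labels compare.

A *sketch* is a list $v_1,\dots,v_l$ of distinct positions of $C$ together with numbers $e_1,\dots,e_l\in\{0,\dots,d\}$. It takes $O(m\log N)$ bits. We identify it with the following labelling $x$ of $C$. Unlisted positions get $\top$, and $x(v_i)$ is the full label whose $k$-th number is

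$$|\{j\le i: e_j<k\}|.$$

**Lemma 4.** *Let $x'$ label $C$ by full labels and $\top$. There is a sketch $x$ that takes the value $\top$ at the same positions and such that, for all other $v,w\in C$ and all $p$,*

$$x(v)\ge\mathrm{trim}_p(x(w))\iff x'(v)\ge\mathrm{trim}_p(x'(w)).$$

*Proof.* List the positions with full labels in nondecreasing order of $x'$. Put $e_1=d$, and for $j>1$ let $e_j$ be the number of leading numbers shared by $x'(v_{j-1})$ and $x'(v_j)$.

Let $i<i'$. Under both $x$ and $x'$, the labels of $v_i$ and $v_{i'}$ have the same first $k$ numbers exactly when $e_j\ge k$ for all $i<j\le i'$. Otherwise the prefix belonging to $v_i$ is smaller. Now apply Lemma 1(4). ∎

Given a sketch $x$, let $\Lambda_x$ consist of $\bot$, $\top$, and all $x(v)$ and $\mathrm{trim}_p(x(v))$ with $v\in C$. This set is closed under trimming. Each of its elements has a *name* of $O(\log N)$ bits, such as the pair $(v,p)$. With the sketch in memory, named labels can be trimmed and compared in space $O(\log N)$, by generating their letters one at a time.

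**Local solutions.** Suppose that labels from $\Lambda_x$ are given on $I_i$. A *local solution* for $B_i$ is a pair $(r,\sigma)$. Here $r$ extends the given labels to $B_i$, with values in $\Lambda_x$, and $\sigma$ chooses a move for each position of $B_i\cap V_0$. We require:

- **(L1)** every $\sigma$-move from $B_i$ respects $r$;
- **(L2)** no odd $\sigma$-cycle within $B_i$ has all its labels below $\top$.

Labelling all of $B_i$ by $\top$ always gives a local solution. The next lemma shows that there is a best one. It plays the role that the sum of partial winning strategies plays in [10].

**Lemma 5.** *Some local solution has a labelling that is pointwise below or equal to that of every other.*

*Proof.* There are finitely many local solutions, so it suffices to combine two, $(r_1,\sigma_1)$ and $(r_2,\sigma_2)$. Put $r=\min(r_1,r_2)$. Say that $v$ has *kind 1* if $r_1(v)\le r_2(v)$, and *kind 2* otherwise. Let $\sigma$ follow $\sigma_j$ at positions of kind $j$.

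For a $\sigma$-move $v\to w$ with $v$ of kind $j$,

$$r(v)=r_j(v)\ge\mathrm{trim}_{\Omega(v)}(r_j(w))\ge\mathrm{trim}_{\Omega(v)}(r(w)).$$

So (L1) holds.

Suppose that a cycle violates (L2), and let $p$ be its largest priority. By (1) and Lemma 1(3), every $v$ on the cycle satisfies $r(v)=\mathrm{trim}_p(r(v))$. By Lemma 1(2), these labels are fixed by every $\mathrm{trim}_q$ with $q\le p$. So (L1) says that $r$ does not increase along the cycle, and $r$ has a constant value $u<\top$ there.

Let $v\to w$ be a move of the cycle with $v$ of kind 1. Then $u\ge\mathrm{trim}_{\Omega(v)}(r_1(w))$. Applying $\mathrm{trim}_p$ to both sides gives

$$u\ge\mathrm{trim}_p(r_1(w))\ge r_1(w).$$

Since $u=r(w)\le r_2(w)$, the position $w$ also has kind 1. Hence all positions of the cycle have the same kind $j$. This contradicts (L2) for $(r_j,\sigma_j)$. ∎

Such a *least local solution* can be computed in space $O(m\log N)$ from the sketch and the names of the labels on $I_i$. Enumerate all pairs $(r,\sigma)$, test (L1) directly, and test (L2) by graph searches within $B_i$. Keep the first solution found, and replace it whenever one with a pointwise smaller or equal labelling appears. We fix this deterministic procedure.

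**Extending a sketch.** A sketch $x$ determines a labelling $r_x$ and a strategy $\sigma_x$ on the whole game:

1. On $C$, put $r_x=x$.
2. For $i=1,\dots,K$ in turn, let $r_x$ and $\sigma_x$ on $B_i$ be the least local solution for the labels already defined on $I_i$.
3. On $C\cap V_0$, let $\sigma_x$ choose the first successor with least $r_x$.

Call $x$ *valid* if all $\sigma_x$-moves from $C$ respect $r_x$. Put $U_x=\{v:r_x(v)<\top\}$.

**Lemma 6.** *If $x$ is valid, then $\sigma_x$ wins from all of $U_x$. There is a valid sketch with $U_x=W_0$.*

*Proof.* If $x$ is valid, all $\sigma_x$-moves respect $r_x$. Since trimming fixes $\top$, the set $U_x$ is closed under these moves. An odd $\sigma_x$-cycle in $U_x$ that avoids $C$ would violate (L2). One that passes through $v\in C$ would give $x(v)\ge\mathrm{trim}_p(x(v))$ for an odd $p$, by (1). This contradicts Lemma 1(3), because $x(v)$ is full. The first claim follows.

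For the second, take $\sigma^*$ and $\mathrm{sig}$ from Lemma 2, and extend $\sigma^*$ arbitrarily outside $W_0$. Apply Lemma 4 to the labelling that is $\mathrm{sig}$ on $C\cap W_0$ and $\top$ on the rest of $C$. Let $x$ be the resulting sketch.

For $v\in W_0$, consider the $\sigma^*$-paths $v=v_0,\dots,v_l$ with $l\ge1$, $v_l\in C$ and $v_1,\dots,v_{l-1}\notin C$. Each yields the label $\mathrm{trim}_p(x(v_l))$, where $p=\max_{i<l}\Omega(v_i)$. Let $M(v)$ be the largest of these labels, or $\bot$ if there are none. The paths stay in $W_0$, so $M(v)\in\Lambda_x\setminus\{\top\}$. Define

$$r'=x\text{ on }C,\qquad r'=M\text{ on }W_0\setminus C,\qquad r'=\top\text{ elsewhere.}$$

Prefixing a move to a path shows, by Lemma 1(2), that

$$M(v)\ge\mathrm{trim}_{\Omega(v)}(r'(w))$$

for every $\sigma^*$-move $v\to w$ in $W_0$. For $v\in C\cap W_0$ we also have $x(v)\ge M(v)$: inequality (1) holds for $\mathrm{sig}$ along each of the paths, and Lemma 4 transfers it to $x$. Thus all $\sigma^*$-moves respect $r'$.

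We claim that $r_x\le r'$. This holds on $C$. If it holds on $I_i$, then by monotonicity the restrictions of $r'$ and $\sigma^*$ to $B_i$ satisfy (L1) for the labels $r_x$ on $I_i$. They satisfy (L2) because $\sigma^*$ wins on $W_0$. Since $r_x$ is least, $r_x\le r'$ on $B_i$, and the claim follows by induction.

Consequently $W_0\subseteq U_x$, and all $\sigma^*$-moves from $C$ respect $r_x$. So do the $\sigma_x$-moves from $C$, because $\sigma_x$ chooses successors with least label there. Hence $x$ is valid, and $U_x=W_0$ by the first claim. ∎

### 4.3 Recomputing labels

A block may depend on all earlier blocks, and there is no room to store their labels. The following is the method of Cook and Mertz [5], in the interpolation form explained by Goldreich [9], adapted to layouts.

**Lemma 7.** *Given a sketch $x$ and a position $v$, a name of $r_x(v)$ can be computed in space $O(m\log N)$.*

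*Proof.* Choose $\lambda=O(\log N)$ so that names have at most $\lambda$ bits and $2^\lambda\ge\max(m,2)$. Let $\mathbb F$ be the field with $2^{2\lambda}$ elements, which can be constructed by exhaustive search in space $O(\lambda)$. Identify the $\lambda$-bit strings with a subset $A\subseteq\mathbb F$ containing $0$. Strings that are not names are read as $\top$.

Let $y_i\in A^m$ list the names computed for $r_x$ on $I_i$, in a fixed order and padded with zeros. Put $I_{K+1}=\{v\}$, so that our task is to find $y_{K+1}$.

For $w\in B_i$, the procedure for least local solutions defines a function $g_w:A^m\to A$ such that $g_w(y_i)$ is the name of $r_x(w)$. Extend it to the polynomial

$$\hat g_w(z)=\sum_{\alpha\in A^m}g_w(\alpha)\prod_{k=1}^m\ \prod_{\beta\in A\setminus\{\alpha_k\}}\frac{z_k-\beta}{\alpha_k-\beta}.$$

It can be evaluated at any $z\in\mathbb F^m$ in space $O(m\log N)$, by running through all $\alpha$. Its degree is at most $m(2^\lambda-1)<|\mathbb F|-1$.

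For $0<e<|\mathbb F|-1$ we have $\sum_{\omega\ne0}\omega^e=0$. For $e=0$ the sum is $1$, as $\mathbb F$ has characteristic 2. Expanding in powers of $\omega$ therefore gives

$$\sum_{\omega\in\mathbb F\setminus\{0\}}\hat g_w(\omega z+y_i)=g_w(y_i)\qquad\text{for every }z\in\mathbb F^m.\tag{2}$$

The following procedure uses two global registers, each holding a vector in $\mathbb F^m$. They are passed by reference. The *slot* of $w$ is its index in $I_j$.

```
Load(j, R, R'):
  for w in I_j ∩ C: add the name of x(w) to the slot of w in R
  for i = 1, ..., j-1 and each nonzero ω in F:
      R' := ω·R'
      Load(i, R', R)
      for w in I_j ∩ B_i: add ĝ_w(R') to the slot of w in R
      Load(i, R', R)
      R' := ω⁻¹·R'
```

We claim that, whatever the registers contain, this call adds $y_j$ to $R$ and leaves $R'$ unchanged. We use induction on $j$.

Let $z$ be the content of $R'$ at the start of an iteration. The first recursive call makes it $\omega z+y_i$. The second makes it $\omega z$ again, since $y_i+y_i=0$, and the last line restores $z$. Neither recursive call has a net effect on $R$. By (2), the iterations for a given $i$ together add $g_w(y_i)$ to the slot of each $w\in I_j\cap B_i$. Since $I_j\subseteq C\cup B_1\cup\dots\cup B_{j-1}$, the claim follows.

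Calling `Load` with $j=K+1$ and both registers zero yields the answer. The registers take $O(m\log N)$ bits. The recursion has depth at most $K+1$, and a suspended call remembers only $j$, $i$, $\omega$ and a constant number of bits. No evaluation of $\hat g_w$ is in progress during a recursive call, so one scratch area serves all levels. ∎

### 4.4 Computing winning strategies

**Theorem 3.** *For a game with a layout of width $m$, under the assumptions of Section 4.1, the winning sets and positional winning strategies of both players can be printed in space $O(m\log N)$.*

*Proof.* Enumerate all sketches. For each sketch $x$, use Lemma 7 on one position at a time to test validity and to count $U_x$. Keep a valid sketch for which $|U_x|$ is largest. By Lemma 6 it has $U_x=W_0$, and $\sigma_x$ wins there.

For each block in turn, obtain the labels on $I_i$ by Lemma 7 and compute the least local solution. Print the positions with label below $\top$ and their chosen moves, and then reuse the space. On $C$, the moves are found by comparing the labels of successors. Finally repeat everything with the players exchanged, which does not affect the layout. ∎

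This search takes exponential time even for a fixed formula. For very short formulas we therefore use Zielonka's algorithm, arranged so that it never stores a strategy.

**Lemma 8.** *The winning sets and positional winning strategies in $G(T,\phi)$ can be printed in space $O(dN)$ and time $N^{O(d)}$.*

*Proof.* Zielonka's algorithm [20] finds the winning sets of any subgame within these bounds, since it has recursion depth at most $d$ and stores a constant number of sets per level. An attractor can be computed with $O(N)$ bits by repeated scanning, and its moves can be printed as positions are added.

Let $U$ be a nonempty subgame won entirely by Player $i$; initially $U=W_i$. Let $p$ be its largest priority and $Z$ the set of its positions with priority $p$. Attractors are taken within $U$.

- Suppose $p\equiv i\pmod 2$. Print the moves of Player $i$'s attractor $A$ of $Z$, and any moves within $U$ for that player's positions in $Z$. Recurse on $U\setminus A$.
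- Otherwise remove the opponent's attractor of $Z$, and compute Player $i$'s winning set $D$ in what remains. Recurse on $D$, print the moves of Player $i$'s attractor $A$ of $D$, and continue with $U\setminus A$ in place of $U$.

This is the strategy construction in the determinacy proof of [20]. That proof shows that $D$ is nonempty, that Player $i$ wins all the subgames passed on, and that the assembled strategy wins. Each recursive call lowers the largest priority, and each level keeps $O(N)$ bits and loops at most $N$ times. ∎

**Theorem 4.** *There is a deterministic algorithm that, given a finite transition system $T$ and a formula $\phi$, prints $[\![\phi]\!]$ and positional winning strategies of both players on their winning sets in $G(T,\phi)$, using space*

$$O\big(|S|\sqrt{|\phi|}\,\log(|S||\phi|)\big).$$

*For each fixed $\phi$ its running time is polynomial in $|S|$.*

*Proof.* If $f^2\le\log_2n$, use Lemma 8. The space is $O(nf^2)=O(n\log n)$, and the time is $n^{O(f)}$.

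Otherwise use Lemma 3 and Theorem 3, which give space $O(n\sqrt f\log N)$. In this case $n<2^{f^2}$, so the time is bounded by a function of $f$ alone.

In both cases $[\![\phi]\!]$ is read off from $W_0$ by Theorem 2. ∎

In the second case our only time bound in terms of both parameters is $2^{O(n\sqrt f\log N)}$, from counting configurations. We do not know whether the same space can be achieved in time polynomial in $N$.

## 5 Limits of the space bound

We now show that model checking can simulate about $|S|\sqrt{|\phi|}$ steps of a random access machine. By a *RAM with time bound $t$* we mean a deterministic machine with words of $O(\log t)$ bits and the usual instructions, where $t$ is a polynomial in the input length and is at least that length.

**Proposition 1.** *Fix a RAM with time bound $t$ and a rational $0<\delta<1$. From an input and a number $1\le g\le t$ one can compute, in space $(\log t)^{O(1)}$, a list of $t^{O(1)}$ instances $(T,o,\phi)$ such that:*

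- *$\phi$ contains no $\nu$, $|\phi|=O(g^2)$ and $|S|=O(t^{1+\delta}/g)$;*
- *the RAM accepts if and only if the state $o$ lies in $[\![\phi]\!]$ in every instance.*

*Proof.* We divide the computation into $g$ phases and carry out each by a monotone circuit with cycles. Memory requests are hashed and routed through a butterfly network, as in emulations of shared memory [16]. A monotone circuit cannot arbitrate between colliding requests, so we superimpose them, using a variant of the codes of Kautz and Singleton [14]. We may assume that $t$ is large.

*Records.* The computation can be written as a sequence of $L=O(t\log t)$ records $w_0,\dots,w_{L-1}$, each of $k=O(\log t)$ bits, with $w_0=0^k$. For $\tau>0$, the record $w_\tau$ is computed in time $(\log t)^{O(1)}$ from

- the number $\tau$ and the $\tau$-th input symbol, if there is one;
- the record $w_{\tau-1}$;
- one earlier record, whose index is a field of $w_{\tau-1}$.

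To see this, let the first records copy the input. Represent the memory as a binary trie whose nodes are records. A read walks down the trie, and a write makes a new copy of the path. The registers and the root pointer are passed from each record to the next.

By padding, assume that $L=gb$ and that the first bit of $w_{L-1}$ is the answer. A *phase* consists of $b$ consecutive records.

*Keys and buses.* A *key* is a triple $(\tau,i,\beta)$, read as "bit $i$ of $w_\tau$ is $\beta$". Let $q=\Theta(t^{\delta/9})$ be a power of two, and let $D$ be a constant with $q^D\ge t^2$. Regard keys as elements of $\mathbb F_q^D$, and identify this set with the field of $q^D$ elements.

Let $h$ be a polynomial of degree less than $6D$ over that field. There is one instance for each $h$. For uniformly random $h$, the values $h(\kappa)$ are uniform and $6D$-wise independent.

To a key $\kappa$ associate the polynomial $\pi_\kappa$ over $\mathbb F_q$, of degree less than $2D$, whose values at $2D$ fixed points are the digits of $h(\kappa)$ and of $\kappa$. Let $\xi_i$ be the point with $\pi_\kappa(\xi_i)=h(\kappa)_i$.

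A *bus* has one gate for each pair $(Y,Y')$ of points of $\mathbb F_q^2$. It *shows* $\kappa$ if the gate $(Y,Y')$ is true whenever both points lie on the graph of $\pi_\kappa$. It *carries* a set of keys if it shows each of them and no further gate is true. The union of buses is computed gate by gate. A *filter* is the monotone circuit

$$\mathrm{out}(Y,Y')=\bigwedge_{\xi\in\mathbb F_q}\ \bigvee_{Z\in\{\xi\}\times\mathbb F_q}\mathrm{in}(Z,Y)\wedge\mathrm{in}(Z,Y')\wedge\mathrm{test}(Z).\tag{3}$$

With $\mathrm{test}(Z)=\mathrm{in}(Z,(\xi_i,c))$ it selects the keys with $h(\kappa)_i=c$. With $\mathrm{test}(Z)=\mathrm{in}'(Z,Z)$ it intersects two buses. More precisely:

- **(F1)** A key shown on the input bus or buses, and having the required digit in the case of a selection, is shown on the output. This holds whatever other gates are true.
- **(F2)** If the inputs carry sets of at most $q^{1/3}$ keys each, the output carries exactly the selection or intersection.

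For (F1), take $Z=(\xi,\pi_\kappa(\xi))$. For (F2), the polynomials of two distinct keys agree at fewer than $2D$ points. So there are at most $4Dq^{2/3}<q$ values of $\xi$ at which two of the polynomials present agree. For any other $\xi$, the point $Z$ determines the key, and the three conjuncts in (3) must stem from the same key.

*The circuit of a phase.* For each of its records $w_\tau$ the circuit has a *unit*. Units use dual-rail logic: each bit is represented by two gates, one for each value, which makes Boolean circuits monotone. The number $\tau$ and the input symbol are supplied as constants.

The unit reads its two earlier records by *asking* all $2k$ keys that concern each of them. The answers are the rails of these records. The unit then computes $w_\tau$ and *stores* the $k$ true keys about it. The unit for $\tau=0$ asks about $w_0$ twice and computes $0^k$; its correct output rails are also forced by constants. Each asked or stored key is put on a bus of its own by an encoder of size $q^4(\log t)^{O(1)}$.

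Let $\ell\le D$ be least with $q^\ell\ge4kb$. There are buses $\mathrm{Ask}(i,z)$, $\mathrm{Store}(i,z)$ and $\mathrm{Ans}(i,z)$ for $0\le i\le\ell$ and $z\in\mathbb F_q^\ell$. The buses $\mathrm{Ask}(0,z)$ and $\mathrm{Store}(0,z)$ are the outputs of the encoders, and are empty if unused. Write $z\sim_i z'$ if $z$ and $z'$ agree outside digit $i$. For $1\le i\le\ell$, filters and unions compute

$$\mathrm{Ask}(i,z)=\bigcup_{z'\sim_i z}\{\kappa\in\mathrm{Ask}(i-1,z'):h(\kappa)_i=z_i\},$$

and likewise for $\mathrm{Store}$. In phase $j$ the answers are computed by

$$\mathrm{Ans}(\ell,z)=\bigcup_{j'\le j}\big(\mathrm{Ask}(\ell,z)\cap\mathrm{Store}_{j'}(\ell,z)\big),\tag{4}$$

$$\mathrm{Ans}(i-1,z)=\bigcup_{z'\sim_i z}\big(\mathrm{Ask}(i-1,z)\cap\mathrm{Ans}(i,z')\big),$$

where $\mathrm{Store}_{j'}$ belongs to phase $j'$. The answer to the key asked at $z$ is the disjunction of all gates of $\mathrm{Ans}(0,z)$.

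Apart from the constants and (4), all phases have the same circuit. As $q^\ell\le4kbq$, it has $bq^8(\log t)^{O(1)}=O(t^{1+\delta}/g)$ gates.

*The system and the formula.* The states of $T$ are the gates of this circuit, auxiliary states for (4), and a state $o$. The proposition $P_j$ holds at the gates that constants force to be true in phase $j$.

The gates of the buses $\mathrm{Ans}(\ell,z)$ satisfy a proposition $\mathit{Meet}$. Every other gate satisfies $\mathit{And}$ or $\mathit{Or}$, according to its type, and has $a_1$-transitions to its inputs. A constant input is an $\mathit{Or}$ gate without inputs.

From a $\mathit{Meet}$ gate, two successive $a_2$-transitions through auxiliary states choose $\xi$ and then $Z$, as in (3). From there, $a_3$ leads to the two relevant gates of $\mathrm{Ask}(\ell,z)$, and $a_4$ leads to the gate $(Z,Z)$ of $\mathrm{Store}(\ell,z)$. The $O(q^{\ell+6})$ auxiliary states stay within the size bound. With $X_j$ standing for the true gates of phase $j$, the circuit of that phase is expressed by

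$$\theta_j=P_j\vee(\mathit{And}\wedge[a_1]X_j)\vee(\mathit{Or}\wedge\langle a_1\rangle X_j)\vee\bigvee_{j'\le j}\Big(\mathit{Meet}\wedge[a_2]\langle a_2\rangle\big([a_3]X_j\wedge\langle a_4\rangle X_{j'}\big)\Big).$$

Let $U_j$ be the least fixpoint of $\theta_j$ in $X_j$, with $X_{j'}=U_{j'}$ for $j'<j$.

The state $o$ satisfies only a proposition $\mathit{Start}$, which holds nowhere else. No transition enters $o$. Its only transition is an $a_1$-transition to the accepting rail of the last unit. Put

$$\phi_{g+1}=\langle a_1\rangle X_g,\qquad \phi_j=\mu X_j.\big(\theta_j\vee(\mathit{Start}\wedge\phi_{j+1})\big),\qquad\phi=\phi_1 .$$

Then $|\phi|=O(g^2)$. No $\theta_j$ holds at $o$, and none depends on whether $o$ belongs to a variable. So the successive fixpoints agree with $U_1,\dots,U_g$ outside $o$. Unfolding them at $o$ shows that $o\in[\![\phi]\!]$ exactly when the accepting rail lies in $U_g$. All parts of the instance can be generated in space $(\log t)^{O(1)}$.

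*Accepted inputs.* For every $h$, the correct rails of each $w_\tau$ are true in the fixpoint of its phase. This holds for $\tau=0$ by the constants. Suppose it holds for all records before $w_\tau$.

By (F1), each true key $\kappa$ about $w_{\tau-1}$ is shown on the buses $\mathrm{Ask}(\ell,z)$ and $\mathrm{Store}(\ell,z)$ of the relevant phases, where $z$ consists of the first $\ell$ digits of $h(\kappa)$. By (F1) again, it travels back through the buses $\mathrm{Ans}$. Thus the unit receives the correct rails of $w_{\tau-1}$. It then receives those of its second record in the same way, and produces those of $w_\tau$. So if the RAM accepts, $o\in[\![\phi]\!]$ in every instance.

*Rejected inputs.* Consider the keys asked and stored in the true computation; they do not depend on $h$. Read the equations for the buses as equations between sets. For $\mathrm{Ask}(i,z)$ or $\mathrm{Store}(i,z)$, at most $q^i$ distinct keys are candidates. A candidate belongs to the set exactly when its first $i$ hash digits are $z_1,\dots,z_i$.

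For random $h$, the expected number of $6D$-element subsets of this set is therefore at most 1. By Markov's inequality, the set has more than $q^{1/3}$ elements with probability $O(q^{-2D})=O(t^{-4})$. There are at most $t^2$ buses in all phases together, and $\mathrm{Ans}(i,z)\subseteq\mathrm{Ask}(i,z)$. Hence for some $h$ all the sets have at most $q^{1/3}$ elements.

For this $h$, give the units their values in the true computation, let each bus carry its set, and evaluate the inner gates of the filters accordingly. By (F2), this is a fixpoint of every $\theta_j$. By monotonicity and induction on $j$, it contains the least fixpoints $U_j$. If the RAM rejects, the accepting rail is false in it, so $o\notin[\![\phi]\!]$ in this instance. ∎

**Theorem 5.** *Let $0<\alpha,\varepsilon<1$ be rational. Suppose that some deterministic algorithm decides $s\in[\![\phi]\!]$, for formulas without $\nu$, in space $O(u^{1-\varepsilon})$ whenever*

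$$|S|\le u^{\alpha}\quad\text{and}\quad\sqrt{|\phi|}\le u^{1-\alpha}.$$

*Then every language decided by a RAM with time bound $t$ can be decided in space $O(t^{1-\varepsilon/2})$.*

*Proof.* Apply Proposition 1 with $g=\lceil t^{1-\alpha}\rceil$ and $\delta=\alpha\varepsilon/4$. The instances have $|S|=O(t^{\alpha(1+\varepsilon/4)})$ and $\sqrt{|\phi|}=O(t^{1-\alpha})$. For large $t$ they satisfy the hypothesis with $u=t^{1+\varepsilon/2}$.

Run the algorithm on each instance, recomputing its input bits when they are needed. The space used is $O(u^{1-\varepsilon})+(\log t)^{O(1)}=O(t^{1-\varepsilon/2})$. ∎

On the same instances, Theorem 4 uses space $O(u\log u)$ for every $\alpha$. Any bound $O(|S|^\beta|\phi|^\gamma)$ with $\beta<1$ or $\gamma<1/2$ would satisfy the hypothesis of Theorem 5, with $\alpha$ close to $1$ or to $0$ respectively. So would the additive bound $O(|S|+|\phi|)$, with $\alpha=2/3$. Theorem 5 does not rule these bounds out, but shows that each would need a new simulation of random access machines.
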